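# Differential Privacy Determines the Exact Cost of Adaptive Data Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one sample serves $k$ adaptively chosen analyses, differential privacy can reduce its required size from order $k$ to order $\sqrt k$. Many basic tasks, such as learning a threshold on the integers, have no private algorithm with negligible $\delta$, and this theory does not say what reuse costs for them. We determine the cost per query for every task whose error is convex and Lipschitz in the data distribution, which includes learning with any bounded loss. As $k$ grows, the optimal number of samples per query converges to the infimum of $m\delta$ over all $(\varepsilon,\delta)$-differentially private algorithms that solve one instance from $m$ records. The limit does not depend on $\varepsilon$, and neither a constant factor nor accuracy is lost. As an application, $k$ adaptive agnostic learning problems for classifiers with $d$ sign changes take $(1+o(1))kd/(4\alpha)$ samples at expected excess risk $\alpha<1/8$.

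## 1 Introduction

### 1.1 Context

An analysis chosen after seeing earlier results on the same data loses its usual statistical guarantees. Fresh data restore them, at a cost linear in the number $k$ of analyses. The basic question of adaptive data analysis is how much of this cost can be avoided.

Dwork et al. [1] and Bassily et al. [2] used differential privacy (DP) to answer statistical queries, and several richer kinds, from roughly $\sqrt k$ samples. This order is necessary [3, 4]. Feldman and Steinke [5] and Blanc [6] extended the upper bounds to estimators with a finite range.

These results leave out some of the simplest learning problems. Thresholds on an infinite ordered set cannot be learned privately when $\delta$ is small [7, 8], and hence neither can intervals or halfspaces. For such tasks one can compose compression schemes [9], or help a private learner with public examples [10] drawn afresh for each query. Both approaches cost at least order $k$. The lower bounds that we know for unrestricted mechanisms stop at order $\sqrt k$.

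Behind this gap is the question of whether privacy is the right tool for reuse or only a convenient one. The closest answers place conditions on the mechanism. Nissim et al. [11] assume post hoc generalization. Ligett and Shenfeld [12] characterize generalization for mechanisms that answer linear queries accurately on the sample. Bun et al. [13] relate DP to replicability and perfect generalization, which are themselves stability requirements. Cohen et al. [14] prove a nearly linear lower bound for deterministic mechanisms.

### 1.2 Contribution

Let $n(k,\alpha)$ be the number of samples needed to answer $k$ adaptive instances of a task with expected error $\alpha$. With no condition on the mechanism, we prove that

$$
\lim_{k\to\infty}\frac{n(k,\alpha)}{k}=\inf\bigl\{m\delta:\ \text{some $(\varepsilon,\delta)$-DP algorithm with $m$ records has error at most }\alpha\bigr\}. \tag{1}
$$

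The identity holds for every $\varepsilon\in(0,\infty)$ and every $\alpha$ above the best error attainable without adaptivity.

The product $m\delta$ is often read informally as the number of records that an algorithm may give away. By (1), it is exactly the number that an adaptive query uses up. In one direction, any accurate mechanism yields a private algorithm, with no loss in the constant. The other direction needs a new mechanism, because composition is vacuous here: with $m\delta k$ samples, each query has additive privacy parameter $1/k$, and these sum to one.

Section 2 sets up the model. Section 3 proves the two directions and combines them in Theorem 8. Section 4 evaluates (1) for classification.

## 2 Background: Adaptive Data Analysis and Differential Privacy

### 2.1 Adaptive Data Analysis

Let $\mathcal Z$ and $\mathcal O$ be countable sets of records and answers, with fixed elements $z_0$ and $o_0$. We write $\Delta(\mathcal Z)$ for the distributions on $\mathcal Z$, and $Q_x$ for the empirical distribution of a tuple or array $x$. The tuple $z^{i\to y}$ is $z$ with entry $i$ replaced by $y$.

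A *task* is a function $e:\mathcal O\times\Delta(\mathcal Z)\to[0,1]$ such that every $e(o,\cdot)$ is convex and

$$|e(o,Q)-e(o,Q')|\le\|Q-Q'\|_1 .$$

The excess risk of any $[0,1]$-valued loss is a task, being a supremum of linear functions of $Q$. So are the error in estimating a bounded mean and the rank error of a quantile.

In the adaptive game [1, 2], a *mechanism* receives $n$ independent points from an unknown distribution $P$ on $\mathcal X=[0,1]$. Any uncountable standard Borel space gives the same game. In round $t=1,\dots,k$, an *analyst* sends a map $\varphi_t:\mathcal X\to\mathcal Z$, for example a choice of features and labels. The mechanism returns $o_t\in\mathcal O$. The analyst sees the earlier answers and may know $P$ and the mechanism's code. All maps and strategies are measurable, and both players may be randomized.

Let $Q_t$ be the law of $\varphi_t(x)$ for $x\sim P$. The mechanism is *$(k,\alpha)$-accurate* if, for every $P$ and every analyst,

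$$\frac1k\sum_{t=1}^k\mathbb E\,e(o_t,Q_t)\le\alpha .$$

The least sample size for which this is possible is $n(k,\alpha)$.

An *algorithm with $m$ records* is a map $z\mapsto p_z$ from $\mathcal Z^m$ to $\Delta(\mathcal O)$. Its *error* is $\sup_Q\mathbb E\,e(o,Q)$, where $z\sim Q^m$ and $o\sim p_z$. Let $\alpha_*$ be the infimum of the errors of all algorithms. For $\alpha>\alpha_*$, sample splitting shows that $n(k,\alpha)$ is finite.

Two mechanisms can be run one after the other on disjoint samples. Hence $n(\cdot,\alpha)$ is subadditive, and for $\alpha>\alpha_*$ the *rate*

$$\mathcal R(\alpha)=\lim_{k\to\infty}\frac{n(k,\alpha)}k=\inf_k\frac{n(k,\alpha)}k \tag{2}$$

exists. The same construction gives $n(2k,\frac{\alpha_1+\alpha_2}2)\le n(k,\alpha_1)+n(k,\alpha_2)$. Thus $\mathcal R$ is monotone and midpoint convex, and therefore continuous on $(\alpha_*,\infty)$.

### 2.2 Differential Privacy

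An algorithm is *$(\varepsilon,\delta)$-DP* [15] if

$$p_z(A)\le e^\varepsilon p_{z'}(A)+\delta$$

for every $A\subseteq\mathcal O$ and all $z,z'$ that differ in one entry. The same inequality then holds for expectations of $[0,1]$-valued functions.

We use amplification by subsampling [16]. Run an $(\varepsilon,\delta)$-DP algorithm on $m$ records drawn in random order, without replacement, from $m'\ge m$ records. The result is DP with parameters

$$\Bigl(\log\bigl(1+\tfrac m{m'}(e^\varepsilon-1)\bigr),\ \tfrac m{m'}\delta\Bigr). \tag{3}$$

This operation preserves the error and the product of $\delta$ with the number of records. It also makes the algorithm symmetric in its inputs.

## 3 Notion of Exposure Cost and the Rate of Reuse

We first name the right side of (1) and give a way to bound it. We then compare it with $\mathcal R$ in both directions.

### 3.1 Definition of Exposure Cost

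**Definition 1 (Exposure Cost).** The exposure cost $\mathcal E(\alpha)$ is the infimum of $m\delta$ over all $(\varepsilon,\delta)$-DP algorithms with $\varepsilon<\infty$, any number $m$ of records, and error at most $\alpha$.

By (3), fixing any $\varepsilon>0$ gives the same infimum. We may therefore let $\varepsilon$ be very large in constructions.

**Definition 2 (Menu).** A menu is a finite set $\mathcal A$ of algorithms with $m$ records, each of which reads a fixed set of at most $N$ of them, where $N\ge1$. Let $K_a^x$ be the output law of $a\in\mathcal A$ on $x\in\mathcal Z^m$. For $u\in[m]$, put

$$\bar K_u^x(o)=\max\{K_a^x(o):a\text{ does not read }u\},$$

with $\max\varnothing=0$. The pair $(a,o)$ *exposes* $u$ if $K_a^x(o)>\bar K_u^x(o)$.

In words, a record is exposed when no menu item that ignores it explains the answer equally well. An item can expose only records that it reads.

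**Proposition 1.** *Suppose that for each $x\in\mathcal Z^m$ there is a distribution $\mu_x$ on $\mathcal A$ such that, for $a\sim\mu_x$ and $o\sim K_a^x$,*

$$\mathbb E\,e(o,Q_x)+\sum_{u=1}^m(c_u-\delta)_+\le\alpha,\qquad c_u=\Pr\{(a,o)\text{ exposes }u\}. \tag{4}$$

*Then*

$$\mathcal E\Bigl(\alpha+\frac{3N}m+\sqrt{\frac{2\log|\mathcal A|}m}\Bigr)\le m\delta+\frac1m .$$

*Proof.* Draw $(a,o)$. Each exposed record $u$ vetoes with probability $(1-\delta/c_u)_+$. Output $o_0$ if there is a veto, and $o$ otherwise. Call the resulting law $p_x$. The probability of a veto is at most $\sum_u(c_u-\delta)_+$. For each $u$, the probability that $u$ is exposed and there is no veto is at most $\delta$. Consequently,

$$p_x(A)\le\bar K_u^x(A)+\mathbf 1_{o_0}(A)+\delta ,$$

where $\mathbf 1_{o_0}$ is the point mass at $o_0$. With $\beta=m^{-2}$, define

$$p'_x=(1-\beta)p_x+\frac{\beta}{|\mathcal A|+1}\Bigl(\mathbf 1_{o_0}+\sum_aK_a^x\Bigr).$$

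If $x'$ differs from $x$ only at $u$, then $\bar K_u^x=\bar K_u^{x'}\le\sum_aK_a^{x'}$. Hence

$$p'_x(A)\le\frac{|\mathcal A|+1}{\beta}\,p'_{x'}(A)+\delta+\beta ,$$

so $p'$ is $(\varepsilon,\delta+\beta)$-DP with finite $\varepsilon$.

It remains to pass from $Q_x$ to $Q$ when $x\sim Q^m$. Let $Y$ consist of $a$ and the records that it reads. For a value $y=(a,w)$, let $\theta(y)$ be the probability of choosing $a$, given that those records equal $w$. Summing over $a$ and $w$ gives $\mathbb E[1/\theta(Y)]\le|\mathcal A|$.

Given $Y=y$, the unread records have joint density at most $1/\theta(y)$ with respect to the product measure. The Kullback–Leibler divergences of their marginals from $Q$ therefore sum to at most $\log(1/\theta(y))$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\bigl\|\mathbb E[Q_x\mid Y]-Q\bigr\|_1\le\frac{2N}m+\sqrt{\frac{2\log|\mathcal A|}m}. \tag{5}$$

Given $Y$, the answer $o$ is independent of $x$. Convexity and the Lipschitz bound show that $\mathbb E\,e(o,Q)$ exceeds $\mathbb E\,e(o,Q_x)$ by at most (5). Adding the veto probability and $\beta\le N/m$ completes the proof. ∎

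**Example 1.** Take $\mathcal Z=\mathcal O=\mathbb N$ and $e(o,Q)=Q\{z>o\}$, the miscoverage of a score threshold. The maximum of a fresh sample needs about $1/\alpha$ records to reach error $\alpha\le1/2$. Instead, output a random one of the $J=\lfloor2\alpha m\rfloor$ largest of $m$ records. The expected empirical error is at most $\alpha$, and each record is selected with probability at most $1/J$. Proposition 1, with $m\to\infty$, gives $\mathcal E(\alpha')\le1/(2\alpha)$ for all $\alpha'>\alpha$.

### 3.2 From Reuse to Privacy

Fix a $(k,\alpha)$-accurate mechanism with $n$ samples and an integer $N\ge2$.

In the *table game*, the mechanism receives $n$ independent uniform indices in $[N]$, which form a set $S$. In each round the analyst chooses a table $v\in\mathcal Z^N$. The mechanism sees only the entries indexed by $S$, and its error is measured against $Q_v$. The following reduction is the one-time pad of [3, 4].

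**Lemma 2.** *Some mechanism for the table game has average expected error at most $\alpha$ against every analyst.*

*Proof.* Embed $\mathcal Z$ in $\mathbb T=\mathbb R/\mathbb Z$ and take $\mathcal X=[N]\times\mathbb T^k$. Draw independent uniform keys $U_j\in\mathbb T^k$, and let $P$ be uniform on the points $(j,U_j)$.

Encode the table $v$ of round $t$ by $c_j=v_j+U_{j,t}$. The query is $\varphi_t(j,u)=c_j-u_t$ if this lies in $\mathcal Z$, and $z_0$ otherwise. Then $Q_t=Q_v$.

Given the past and the table, the $c_j$ with $j\notin S$ are independent and uniform. A table mechanism can thus simulate the original mechanism by generating these values, and the keys on $S$, itself. The accuracy guarantee holds for every choice of keys, and so also on average. ∎

Put $M=kN^2$. For an algorithm $K$ with $N$ records and an array $x\in\mathcal Z^{N\times M}$, consider the following experiment. Draw independent uniform $\sigma_j\in[M]$, set $v_j=x_{j,\sigma_j}$, and draw $o\sim K_v$. Say that row $j$ is *singled out* if

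$$K_v(o)>K_{v^{j\to x_{j,l}}}(o)\qquad\text{for all }l\ne\sigma_j .$$

Let $b_j$ be the probability of this event. The array plays the role of the supersample in [17].

**Lemma 3.** *For each $\omega\in[0,1]^N$, with mean $\bar\omega$, there is an algorithm $K^\omega$ such that, for every array $x$,*

$$\mathbb E\,e(o,Q_x)+\sum_{j=1}^N\omega_jb_j\le\alpha+\frac nk\,\bar\omega+\frac{2n+3}N. \tag{6}$$

*Proof.* Suppose that every algorithm violates (6) on some array. We construct an analyst against the mechanism of Lemma 2. As in [3, 4], it keeps a set $D$ of accused indices, initially empty, and writes $z_0$ in those positions of every table.

Given the analyst's history, let $K_v$ be the conditional law of the next answer if the analyst submits $v$ with the positions in $D$ overwritten. This defines an algorithm with $N$ records. The analyst picks an array $x$ on which this $K$ violates (6), draws $v$ from it, and submits the overwritten table. It then adds the singled-out rows to $D$. Since $K$ ignores the positions in $D$, no row is singled out twice.

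If $j\notin S$, then $\sigma_j$ is uniform given the history, the answer and the other $\sigma_i$. At most one of its $M$ values is a strict maximizer. The final set $D$ therefore satisfies $\mathbb E|D\setminus S|\le kN/M=1/N$, and

$$\mathbb E\sum_{j\in D}\omega_j\le n\bar\omega+\frac1N. \tag{7}$$

Next fix a round, and condition on the history, $S$, the answer and $(\sigma_j)_{j\in S}$. The remaining $\sigma_j$ are still uniform. The conditional mean of the submitted table's empirical distribution is thus within $2|S\cup D|/N$ of $Q_x$ in $\ell_1$. By convexity and the Lipschitz bound, $\mathbb E\,e(o,Q_x)$ exceeds the mechanism's expected error in that round by at most $2(n+1)/N$.

Together with (7), this shows that the left side of (6), averaged over rounds and histories, is at most the right side. The analyst made it strictly larger at every history, a contradiction. ∎

Equal weights would bound only the total number of exposed records. Privacy requires a bound for each record separately, and we obtain it by treating the weights as dual variables.

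**Proposition 4.** *If $n=n(k,\alpha)$ is finite, then $\mathcal E(\alpha')\le n/k$ for every $\alpha'>\alpha$.*

*Proof.* Let $m=NM$ and $\delta=n/(km)$. The menu has one item for each $\omega\in\{0,\frac1N,\dots,1\}^N$ and each $(u_1,\dots,u_N)\in[m]^N$. This item runs $K^\omega$ on $(x_{u_1},\dots,x_{u_N})$. Thus $\log|\mathcal A|\le N\log(2Nm)$.

Fix $x\in\mathcal Z^m$. By the minimax theorem, the least possible value of the left side of (4) is

$$\max_{\lambda\in[0,1]^m}\ \min_{\mu}\Bigl[\mathbb E\,e(o,Q_x)+\sum_u\lambda_uc_u-\frac nk\bar\lambda\Bigr], \tag{8}$$

where $\bar\lambda$ is the mean of $\lambda$.

Given $\lambda$, sort the records by decreasing $\lambda_u$ and cut them into $N$ consecutive rows of length $M$. Let $\omega_j$ be the largest weight in row $j$, rounded up to a multiple of $1/N$. The maximum of each row after the first is at most the mean of the preceding row, so $\bar\omega\le\bar\lambda+2/N$.

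Let $\mu$ use this $\omega$ and draw each $u_j$ independently and uniformly from row $j$. An exposed record must be some $u_j$. Its row is then singled out, because replacing $u_j$ by another index of that row gives an item that does not read $u_j$. Hence $\sum_u\lambda_uc_u\le\sum_j\omega_jb_j$. By Lemma 3, the value (8) is at most $\alpha+(4n+3)/N$.

Apply Proposition 1 and let $N\to\infty$. Since $m=kN^3$, all additional terms vanish. ∎

### 3.3 From Privacy to Reuse

The mechanism will run a private algorithm on reused data, after replacing the records that the answer would expose by fresh ones. Which records are exposed depends on their values. The replacements must therefore be drawn from weighted distributions, and drawn without waste.

Fix an $(\varepsilon,\delta)$-DP algorithm $p$ with $m$ records and error at most $\alpha$, and fix $\eta\in(0,1)$. Choose $L>e^\varepsilon$ so that

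$$r:=\frac{m\delta}{1-e^\varepsilon/L}\le m\delta+\eta ,$$

and put $C=m2^m/\eta$. Define

$$I(z,o)=\{i:p_z(o)>L\,p_{z^{i\to z_0}}(o)\},\qquad g_I(z)=\Pr_{o\sim p_z}\{I(z,o)=I\}.$$

For $A=\{o:i\in I(z,o)\}$, privacy gives $p_z(A)\le(e^\varepsilon/L)p_z(A)+\delta$. Thus, for all $z$ and $i$,

$$\sum_{I\ni i}g_I(z)\le\frac rm. \tag{9}$$

**Definition 3 (Scaling Step and Refreshed Run).** Fix $Q\in\Delta(\mathcal Z)$. A *scaling step* with weight $g:\mathcal Z\to[0,1]$ draws an exponential variable $\xi$ of rate $s=\sum_yQ(y)g(y)$, with $\xi=\infty$ if $s=0$. It fails if $\xi>C$. Otherwise it returns $y$ with probability $Q(y)g(y)/s$, independently of $\xi$. Its *load* is the function $\min(\xi,C)\,g$.

A *refreshed run* from $z\in\mathcal Z^m$ proceeds as follows.

1. Draw $I$ with probability $g_I(z)$.
2. For each $i\in I$ in increasing order, replace $z_i$ by the result of a scaling step with weight $y\mapsto g_I(z^{i\to y})$. If a step fails, stop and answer $o_0$.
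3. With the updated $z$, answer $o\sim p_z$ conditioned on $I(z,o)=I$.

Let $\kappa_z$ be the law of the answer, and let $\ell_z(y)\in[0,mC]$ be the expected total load at $y$. Both depend on $Q$.

**Lemma 5.** *For every $\tau>0$ there is $\Lambda<\infty$ such that, for every $Q$ and for $z\sim Q^m$:*

*(a) $\mathbb E\sum_o\kappa_z(o)e(o,Q)\le\alpha+\eta$;*

*(b) $\mathbb E\,\ell_z(y)\le r$ for every $y$;*

*(c) some measure $\Gamma_Q$ on $\mathcal O$, of mass at most $\Lambda$, satisfies $\mathbb E\sum_o(\kappa_z(o)-\Gamma_Q(o))_+\le\tau$.*

*Proof.* A scaling step returns $y$ with probability at most

$$\min(C,1/s)\,Q(y)g(y). \tag{10}$$

Initially the state $(I,z)$ has probability $Q^m(z)g_I(z)$. A successful update is a Gibbs update for this distribution. By (10) and induction, the state has probability at most $Q^m(z)g_I(z)$ at every later stage. In particular, a run succeeds and ends at $(z,o)$ with probability at most $Q^m(z)p_z(o)$.

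For fixed $I$ and $i\in I$, the rate $s$ depends only on the coordinates other than $i$, and averaging $g_I(z)$ over $z_i$ gives $s$. This step therefore fails with probability at most $\mathbb E[se^{-Cs}]\le1/C$. The total failure probability is at most $m2^m/C=\eta$, which proves (a).

Since $\mathbb E\min(\xi,C)\le1/s$, the expected load of the same step at $y$ is at most $\mathbb E\,g_I(z^{i\to y})$. Summing with (9) proves (b).

For (c), first let $z\sim Q^m$ and $o\sim p_z$. For $T\subseteq[m]$, define the distribution $q_T=\mathbb E[p_z\mid z_T]$. For $j\notin T$, put

$$W_{T,j}=\frac{p_{z^{j\to z_0}}(o)}{p_z(o)}\cdot\frac{q_{T\cup\{j\}}(o)}{q_T(o)} .$$

Then $\mathbb E\,W_{T,j}\le1$. Indeed, summing over $o$ cancels $p_z(o)$, and averaging over $z_j$ turns $q_{T\cup\{j\}}$ into $q_T$.

Let $\theta=\tau/(m2^m)$. Outside an event of probability $\tau$, every $W_{T,j}$ is at most $1/\theta$. For $j\notin I=I(z,o)$, this gives $q_{T\cup\{j\}}(o)\le(L/\theta)q_T(o)$. Adding these coordinates to $I$ one at a time yields

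$$p_z(o)\le(L/\theta)^m q_I(o). \tag{11}$$

Hence a refreshed run started from $Q^m$ succeeds and violates (11) with probability at most $\tau$.

Now fix any starting point, and write $z'$ for the updated tuple. By (10), a successful outcome $(I,z'_I,o)$ has probability at most $C^mQ^I(z'_I)p_{z'}(o)$. Here the factor $g_I(z')$ from the last update, or from stage 1 if $I=\varnothing$, cancels the normalization in stage 3.

Sum over the outcomes that satisfy (11). Since $q_I$ depends only on $z'_I$ and averages to $q_\varnothing$, they give $o$ mass at most $(2CL/\theta)^mq_\varnothing(o)$. We may therefore take

$$\Gamma_Q=(2CL/\theta)^mq_\varnothing+\mathbf 1_{o_0},\qquad \Lambda=(2CL/\theta)^m+1.\qquad∎$$

To follow many rounds we use the squared Hellinger distance

$$h(p,q)=1-\sum_o\sqrt{p(o)q(o)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .$$

Cauchy–Schwarz and the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ give, respectively,

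$$|\mathbb E_pf-\mathbb E_qf|\le3\sqrt{h}\quad(|f|\le1),\qquad \mathbb E_pf\le2\,\mathbb E_qf+4h\quad(0\le f\le1). \tag{12}$$

The next inequality is known with a better constant [18, 19]. We include a short proof.

**Lemma 6.** *Let $p,q$ be laws of a finite sequence $(o_t)$, with conditional laws $p_t,q_t$ given the past. Then $h(p,q)\le13\,\mathbb E_p\sum_th(p_t,q_t)$.*

*Proof.* Work under $p$. Put $h_t=h(p_t,q_t)$ and $Y_t=\sqrt{q_t(o_t)/p_t(o_t)}-1$. Given the past, $Y_t$ has mean $-h_t$ and second moment at most $2h_t$. Let $A=\sum Y_t$, $V=\sum Y_t^2$ and $W=A+\sum h_t$. Then

$$1-\prod_t(1+Y_t)\le-A+5V+W^2 .$$

If all $Y_t\ge-1/2$, this follows from $\log(1+y)\ge y-y^2$. Otherwise $V\ge1/4$, and the right side is at least $W^2-W+5/4\ge1$. Take expectations. Since $W$ is a sum of martingale differences, $\mathbb EW^2\le\mathbb EV\le2\,\mathbb E\sum h_t$. ∎

**Proposition 7.** *For all sufficiently large $k$, there is a mechanism with at most $(m\delta+(m+6)\eta)k$ samples whose expected error in every round is at most $\alpha+5\eta$.*

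*Proof.* We describe a mechanism with an infinite pool of fresh points, show that it is accurate, and then show that a finite pool suffices.

*Step 1: the mechanism.* Set aside $B=\lceil\eta k\rceil$ blocks $x^1,\dots,x^B$ of $m$ sample points each. In round $t$, choose $b$ uniformly and perform a refreshed run from $\varphi_t(x^b)$ under $Q_t$. The stored blocks are never changed.

The scaling steps can be performed without knowing $Q_t$. The pool is a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $P\otimes\mathrm{Leb}$. Keep a curve $G:\mathcal X\to[0,\infty)$, initially zero. For a weight $g$, give each pool point $(x,u)$ above the curve its *critical scale*

$$\rho(x,u)=\frac{u-G(x)}{g(\varphi_t(x))}\in(0,\infty].$$

This is the value of $\rho$ at which the region below $G+\rho\,g\circ\varphi_t$ reaches the point, as in the score of [20]. Let $\xi$ be the least critical scale. If $\xi\le C$, select the corresponding point and return $\varphi_t(x)$; otherwise fail. In both cases, add $\min(\xi,C)\,g\circ\varphi_t$ to $G$.

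This is the soft local time construction of Popov and Teixeira [21], stopped at $C$. By the strong Markov property of the Poisson process along these nested regions, the following holds given the past:

- $\xi$ is exponential with rate $s=\int g\circ\varphi_t\,dP$;
- the minimizing $x$ has law $(g\circ\varphi_t)P/s$, independently of $\xi$;
- given the step's outcome, the points above the new curve again form a Poisson process with intensity $P\otimes\mathrm{Leb}$.

Thus the steps have exactly the law in Definition 3. Given the blocks, the analyst's coins and the earlier answers, $o_t$ has law

$$\nu=\frac1B\sum_b\kappa_b,\qquad\text{where }\kappa_b=\kappa_{\varphi_t(x^b)} .$$

*Step 2: the blocks stay nearly fresh.* Define the *$b$-deleted process* by answering from $\nu^b=\frac1{B-1}\sum_{j\ne b}\kappa_j$. In that process, $x^b$ is independent of the answers, the coins and the other blocks taken together. Let $H_t$ be the distance $h$ between the laws of the first $t$ answers in the two processes, given the blocks and coins, averaged over these and over $b$.

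The vector $\sqrt{\nu-\kappa_b/B}$ is a multiple of the unit vector $\sqrt{\nu^b}$. Therefore

$$h(\nu,\nu^b)\le1-\langle\sqrt\nu,\sqrt{\nu^b}\rangle^2\le\bigl\|\sqrt\nu-\sqrt{\nu-\kappa_b/B}\bigr\|_2^2\le\sum_o\frac{\kappa_b(o)^2}{B^2\nu(o)} .$$

Take $\tau,\Lambda$ as in Lemma 5. Summing over $b$ gives

$$\sum_bh(\nu,\nu^b)\le\frac1B\sum_o\max_b\kappa_b(o)\le\frac\Lambda B+\frac1B\sum_b\sum_o\bigl(\kappa_b(o)-\Gamma_{Q_t}(o)\bigr)_+ .$$

The inner sum lies in $[0,1]$. By Lemma 5(c), its mean in the $b$-deleted process is at most $\tau$. Hence (12) and Lemma 6 give

$$H_t\le\frac{13}B\sum_{i=0}^{t-1}\Bigl(\frac\Lambda B+2\tau+4H_i\Bigr).$$

By induction, $H_t\le(\Lambda/B+2\tau)(1+52/B)^t\le(\Lambda/B+2\tau)e^{52/\eta}$. Choose $\tau$ small, which fixes $\Lambda$, and then take $k$ large. We obtain

$$3\sqrt{H_t}\le\frac{\eta^2}{mC}\qquad(0\le t\le k). \tag{13}$$

Lemma 5(a) bounds the expected error of $\kappa_b$ in the $b$-deleted process. By (12) and (13), the mechanism has expected error at most $\alpha+2\eta$ in every round.

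*Step 3: the pool can be truncated.* All $o(1)$ terms below are uniform in $P$ and the analyst. Call $x$ *full* if $G(x)>(r+2\eta)k$. The set of full points only grows. Let $F$ be its final value.

For the analysis, draw $X_1,\dots,X_{k^2}\sim P$ independently of everything else. With $\ell$ computed under $Q_t$ in term $t$, set

$$f_{jb}=\frac1{kmC}\sum_{t=1}^k\Bigl[\ell_{\varphi_t(x^b)}(\varphi_t(X_j))-\mathbb E_{z\sim Q_t^m}\,\ell_z(\varphi_t(X_j))\Bigr]\in[-1,1].$$

Also set $f_{0b}=0$ and $f_j=\sum_bf_{jb}$. By Lemma 5(b), the conditional means of the $k$ increments of $G(X_j)$ sum to at most $rk+kmCf_j/B$. Each increment lies in $[0,mC]$. Azuma's inequality and a union bound show that, with probability $1-o(1)$,

$$G(X_j)\le(r+\eta)k+kmC\,f_j/B\qquad\text{for all }j\ge1. \tag{14}$$

We bound $\max_jf_j$ with the monitor argument of [2]. Let $\beta=B^{-1/2}$, and define probability vectors $w_j\propto e^{\beta f_j}$ and $w_j^b\propto e^{\beta(f_j-f_{jb})}$ on $\{0,\dots,k^2\}$. Then $\|w-w^b\|_1\le e^{2\beta}-1$, and $\max_jf_j\le\sum_jw_jf_j+\beta^{-1}\log(k^2+1)$. Thus

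$$\frac1B\max_jf_j\le\frac1B\sum_b\sum_jw_j^bf_{jb}+o(1).$$

In the $b$-deleted process, $\sum_jw_j^bf_{jb}$ has mean zero, as one sees by averaging over $x^b$. By (12) and (13),

$$\mathbb E\max_jf_j/B\le\frac{\eta^2}{mC}+o(1).$$

The maximum is nonnegative because $f_0=0$. Markov's inequality and (14) now show that some $X_j$ lies in $F$ with probability at most $\eta+o(1)$. If $P(F)>k^{-2}$, that event has conditional probability at least $1/2$. Hence

$$\Pr\{P(F)>k^{-2}\}\le2\eta+o(1).$$

While the full set has mass at most $k^{-2}$, a scaling step selects an already full point with probability at most $Ck^{-2}$. There are at most $mk$ steps. So, with probability at least $1-2\eta-o(1)$, no such point is ever selected. All selected points then have height at most $(r+2\eta)k+C\le(r+3\eta)k$.

The actual mechanism keeps only the pool below height $(r+3\eta)k$. It builds this part by attaching uniform heights to a Poisson number of sample points, for which $\lceil(r+4\eta)k\rceil$ points suffice with probability $1-o(1)$. Its whole transcript agrees with that of the infinite-pool mechanism except with probability $2\eta+o(1)$. Adding the $mB$ stored points gives the stated sample size. ∎

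### 3.4 Exact Form of the Rate

The two directions combine into the main result.

**Theorem 8 (The Rate of Reuse Equals the Exposure Cost).** *For every task and every $\alpha>\alpha_*$,*

$$\mathcal R(\alpha)=\mathcal E(\alpha).$$

*Thus $n(k,\alpha)=k\,\mathcal E(\alpha)+o(k)$, and $n(k,\alpha)\ge k\,\mathcal E(\alpha)$ for every $k$.*

*Proof.* Let $\alpha_*<\alpha_1<\alpha<\alpha_2$. Proposition 4 gives $\mathcal E(\alpha)\le\mathcal R(\alpha_1)$. Proposition 7, with $\eta\to0$ for each fixed private algorithm, gives $\mathcal R(\alpha_2)\le\mathcal E(\alpha)$. Continuity of $\mathcal R$ proves the identity, and (2) gives the remaining claims. ∎

**Remark 1 (On the Assumptions on the Task).** Proposition 7 uses only that the error is bounded. The converse fails without the Lipschitz condition.

To see this, take $e(o,Q)=\mathbf 1\{Q(o)=0\}$ on $\mathbb N$. One sample point $x$ answers every query without error through $o_t=\varphi_t(x)$. Indeed, given the analyst's coins there are countably many possible queries, and $x$ almost surely avoids all their null fibres.

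On the other hand, let $Q$ be uniform on a large random subset of a much larger set. A private algorithm returns a point of its support with probability at most $m\delta+o(1)$. Here $\mathcal R(\alpha)=0$, while $\mathcal E(\alpha)\ge1-\alpha$.

**Remark 2 (On the Notion of Accuracy).** If all $k$ answers have error at most $\alpha$ with probability $1-\beta$, the mechanism is $(k,\alpha+\beta)$-accurate. The lower bound therefore applies to that common requirement too. The matching upper bound concerns the expected error of each answer.

## 4 An Application: Adaptively Chosen Classification Problems

Let $\mathcal H$ be a class of binary classifiers on a countable domain, and let $\mathcal O\supseteq\mathcal H$ be any countable set of classifiers. Each query specifies features and labels. The error is the excess risk

$$e(o,Q)=\Bigl(Q\{o(x)\ne y\}-\inf_{f\in\mathcal H}Q\{f(x)\ne y\}\Bigr)_+ .$$

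We consider the class $\mathcal H_d$ of classifiers on $\mathbb N$ with at most $d$ sign changes, and the class of rational halfspaces in $\mathbb Q^d$, constants included. For both, sample splitting costs order $d/\alpha^2$ per query. By Theorem 8, finding the optimal rate requires no further reasoning about adaptivity.

**Proposition 9.** *For $\alpha'>\alpha>0$, we have $\mathcal E(\alpha')\le d/(4\alpha)$ for $\mathcal H_d$, and $\mathcal E(\alpha')\le(d+1)/(2\alpha)$ for halfspaces.*

*Proof.* We apply Proposition 1 to menus of size polynomial in $m$, and let $m\to\infty$.

For $\mathcal H_d$, sort the records as $x_{(1)}\le\dots\le x_{(m)}$. Write an empirical risk minimizer as a sum modulo 2 of a constant and at most $d$ cuts $\mathbf 1\{x\ge t\}$. Draw a uniformly random residue class modulo $J=\lfloor4\alpha m/d\rfloor$.

Suppose a cut has $b$ records on its left, and let $l\le b<l+J$ be the neighbouring members of the residue class. Replacing the cut by $\mathbf 1\{x>x_{(l)}\}$ changes at most $b-l$ predictions. Replacing it by $\mathbf 1\{x\ge x_{(l+J)}\}$ changes at most $J-1-(b-l)$. For a rank below $1$ or above $m$, use the constant $1$ or $0$, respectively; the same bounds hold.

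Choose the replacement with the smaller bound. Since $b-l$ is uniform on $\{0,\dots,J-1\}$, this changes at most $J/4$ predictions on average. The expected empirical excess risk is at most $dJ/(4m)\le\alpha$. The chosen menu item reads only the records that define the new cuts, so each record is read with probability at most $1/J$. Finally, $m/J\to d/(4\alpha)$.

For halfspaces, keep the records that an empirical risk minimizer classifies correctly. Their maximum-margin separator is determined by at most $d+1$ of them; use a constant if fewer than two labels occur. Remove those records and repeat, as in the cascade of [22]. This gives $J=\lfloor2\alpha m/(d+1)\rfloor$ classifiers determined by disjoint sets. The $j$-th has empirical excess risk at most $(j-1)(d+1)/m$. A uniform choice among them has expected empirical excess risk at most $\alpha$ and reads each record with probability at most $1/J$. ∎

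The lower bound sharpens the Ramsey argument of [8]. Dyadic averaging, as used for prediction in [23], removes all dependence on $\varepsilon$.

**Proposition 10.** *For both classes and $0<\alpha<1/8$, we have $\mathcal E(\alpha)\ge d/(4\alpha)$.*

*Proof.* Halfspaces realize $\mathcal H_d$ on the curve $t\mapsto(t,\dots,t^d)$, and we will use only realizable distributions. It thus suffices to treat $\mathcal H_d$.

We show that, for any $r>d+1$, a private algorithm with $m\delta\le r$ has error at least $d/(4r)$. This proves the claim because $d/(4\alpha)>d+1$. By (3), we may assume that the algorithm is symmetric, that $m$ is arbitrarily large, and that $\delta=r/m$.

Put $\tau=m^{-2}$. For an $(m+1)$-subset of $\mathbb N$, consider each choice of a test point in it and each labelling of the other $m$ points. Colour the subset by the resulting probabilities of predicting $1$ at the test point, rounded to within $\tau$. Ramsey's theorem gives an infinite monochromatic set. Within that set, the prediction probability is within $\tau$ of a number $\pi_y(i)$. Here $y$ is the sorted label sequence and $i$ is the number of training points below the test point. We claim that

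$$|\pi_y(i)-\pi_y(i-1)|\le\delta+2\tau. \tag{15}$$

Fix all training points except the $i$-th, leaving a wide gap for it. In this gap place $2^T$ test points, with a free position between any two. For a dyadic block $v$ of test points, let $D_v(o)$ be the mean of $o$ on its right half minus the mean on its left half. By orthogonality of martingale differences, the averages of $D_v(o)^2$ at the $T$ levels sum to at most one.

Put the $i$-th training point in any free position. Some block $v$ then has $\mathbb ED_v^2\le1/T$. Now move that training point to the middle of $v$. Privacy gives $\mathbb E|D_v|\le e^\varepsilon/\sqrt T+\delta$, while $\mathbb ED_v$ is within $2\tau$ of $\pi_y(i)-\pi_y(i-1)$. Letting $T\to\infty$ proves (15).

Take $Q$ uniform on $d+1$ consecutive equal segments of the monochromatic set, with alternating labels. Make the segments so long that repeated points can be neglected. With probability $1-o(1)$ as $m\to\infty$, every segment $j$ contains $n_j=(1+o(1))m/(d+1)$ training points. Condition on such counts, which determine $y$. The test point occupies each of the $n_j+1$ possible ranks within segment $j$ with probability

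$$\frac{1}{(d+1)(n_j+1)}=\frac{1+o(1)}m .$$

Consider a boundary with $b$ training points on its left. For $0\le l\le1/(2\delta)$, pair rank $b-l$ in the left segment with rank $b+l$ in the right segment. Since $r>d+1$, different boundaries use different positions when $m$ is large. The two labels in a pair are opposite. By (15), their error probabilities sum to at least $1-2l\delta-O(1/m)$.

Summing over $l$ gives at least $1/(4\delta)-O(1)$ for each of the $d$ boundaries. The risk is therefore at least $(1-o(1))\,d/(4m\delta)=(1-o(1))\,d/(4r)$. ∎

**Theorem 11 (Cost of Adaptive Agnostic Learning).** *Fix $d\ge1$ and $0<\alpha<1/8$. As $k\to\infty$:*

*i) for classifiers with at most $d$ sign changes,*
$$n(k,\alpha)=(1+o(1))\frac{kd}{4\alpha};$$

*ii) for halfspaces in $\mathbb Q^d$,*
$$\frac{kd}{4\alpha}\le n(k,\alpha)\le(1+o(1))\frac{k(d+1)}{2\alpha}.$$

*Proof.* Proposition 9 shows that $\alpha_*=0$. Combine Theorem 8 with Propositions 9 and 10 and the continuity of $\mathcal R$. ∎

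## 5 Conclusions

For tasks that are convex and Lipschitz in the distribution, the long-run cost of an adaptive query is the infimum of $m\delta$ over private algorithms for a single instance. Differential privacy therefore determines the optimal rate of reuse even for tasks that cannot be solved privately in the usual sense.

The result is information-theoretic. Neither reduction is claimed to be efficient, and the lower bound, like those in [3, 4], uses a large domain and an analyst who knows the population. We have not determined the optimal size of the $o(k)$ term. The exact constant for halfspaces also remains open; by Theorem 8, it is now a question about a single private computation.
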